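# Density estimation in Sobolev spaces from biased pairs with an unknown bias function: minimax rates and a computational gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study density estimation when the bias function is unknown and units are sampled in pairs, each pair with probability proportional to its total weight. The bias function is only assumed to be measurable and to lie between two positive constants. The density is then determined up to a twofold ambiguity. For estimators that return two candidates, we find the order of the minimax $L_p$ risk, $1\le p<\infty$, including logarithmic factors, over sufficiently large balls of densities in $W_r^N$, $N>1/r$, supported in $[0,1]$. We also construct an adaptive wavelet hard thresholding estimator that runs in polynomial time. Under the planted clique conjecture, no polynomial-time estimator has a better rate exponent. This exponent is smaller than the minimax exponent exactly when $(4N+1)/(2N+1/r)<p<r(2N+1)$. Both exponents remain valid for ordinary estimators if the bias is known to raise the mean by at least $n^{-1/4}\ln n$. For groups of a fixed size $k\ge3$ there is no ambiguity, and we determine the minimax rate in that case too.

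**MSC:** 62G07; 62C20; 42C40; 68Q17

**Keywords:** biased data; unknown bias function; Sobolev spaces; hard thresholding; minimax rate; planted clique

## 1 Introduction

Many sampling procedures favour some values over others. Instead of the density $f$ of interest, one then samples from

$$h(x)=\frac{g(x)f(x)}{\mu},\qquad \mu=\int gf, \tag{1.1}$$

where $g$ is the bias function.

For known $g$ the problem is well studied. In 1982, Vardi [1] treated maximum likelihood under length bias, and in 1991 Jones [2] analysed kernel estimators. In 2004, Efromovich [3] found sharp constants for the $L_2$ risk. Wavelet estimators were proposed in 2010 by Ramírez and Vidakovic [4] and by Chesneau [5]. In 2013, Wang, Wang and Zhou [6] considered Sobolev balls in $W_r^N$, with $r<p$ and $0<g_1\le g\le g_2$. They showed that hard thresholding has $L_p$ risk $n^{-\alpha}$ up to logarithms, where

$$\alpha=\min\Big\{\frac N{2N+1},\ \frac{N'}{2(N-1/r)+1}\Big\},\qquad N'=N-\frac1r+\frac1p .$$

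This is the exponent for direct data [7]. It changes form on the line $p=r(2N+1)$.

The example that motivates [6] is the blood alcohol concentration of drivers. In that example $g$ is not known, and a sample from (1.1) cannot separate $f$ from $g$. In 2001, Levitt and Porter [8] observed that two-car crashes can. Suppose that drivers meet at random and that a crash occurs when either of them makes an error, with a small probability proportional to $g$. To first order, the two recorded values then have density

$$q(x,y)=\frac{(g(x)+g(y))f(x)f(y)}{2\mu}=\frac{f(x)h(y)+h(x)f(y)}2 . \tag{1.2}$$

Levitt and Porter worked with finitely many types of driver. By the second expression, (1.2) is also a model of unordered pairs, whose parametric theory goes back to Hinkley [9].

The closest nonparametric work that we know is that of Abraham, Gassiat and Naulet [10] on two-state hidden Markov models. They consider the $L_2$ risk for two densities in Besov classes $B^s_{2,\infty}$ whose distance is at least a given $d$. Their bounds contain the term $(nd^2)^{-s/(2s+1)}$, and balancing it with $d$ suggests the exponent $\beta_1$ below.

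In this paper, we observe i.i.d. pairs $(Y_1,Y_1'),\dots,(Y_n,Y_n')$ from (1.2). The density $f$ is supported in $[0,1]$ and lies in a sufficiently large ball of $W_r^N$, with $N>1/r$. The unknown $g$ is any measurable function with $g_1\le g\le g_2$, where $0<g_1<g_2$. Since $(f,g)$ and $(h,1/g)$ give the same $q$, we allow an estimator to return two candidates and take the smaller of their $L_p$ errors, $1\le p<\infty$. Put

$$\beta_1=\frac N{4N+1},\qquad \beta_2=\frac{N'}{4(N-1/r)+2},\qquad \beta_3=\frac{N+N'}{8N+4-4/r},$$

$$p_1=\frac{4N+1}{2N+1/r}\ <\ p_2=\frac{4N+1}{N+1/r}\ <\ p_3=r(2N+1).$$

Direct calculation gives

$$\beta_3<\beta_1\iff p>p_1,\qquad \beta_2<\beta_1\iff p>p_2,\qquad \beta_3<\beta_2\iff p<p_3. \tag{1.3}$$

Our first result (Theorems 3.3 and 4.1) is that the minimax risk has the order

$$\varepsilon_n=\begin{cases}n^{-\beta_1},&p<p_2,\\ (\ln^2 n/n)^{\beta_1},&p=p_2,\\ (\ln n/n)^{\beta_2},&p>p_2.\end{cases}$$

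Its exponent is $\beta=\min\{\beta_1,\beta_2\}$.

Our second result (Theorems 3.4 and 4.2) is that, under the planted clique conjecture, the best exponent attainable in polynomial time is

$$\beta_c=\min\{\beta_1,\beta_2,\beta_3\}.$$

By (1.3), $\beta_c<\beta$ exactly when $p_1<p<r(2N+1)$. The critical line of [6] thus becomes a boundary of computational hardness. For example, for Lipschitz densities and $L_4$ loss the minimax exponent is $1/5$, while the polynomial-time exponent is $3/16$.

Both exponents remain valid for ordinary estimators if the mean of $h$ is known to exceed that of $f$ by at least $n^{-1/4}\ln n$. For groups of a fixed size $k\ge3$ no such condition is needed, and the ordinary minimax rate is $n^{-\min\{1,4\beta_2\}/6}$ (Theorem 4.3).

Several tools come from earlier work. Finding a separating direction and then estimating linearly on fresh data is the strategy of [10]. Our search for that direction is related to sparse principal component analysis [11], where computational gaps were established in [12, 13]. See [14] for a gap in graphon estimation. Our reduction uses the change of measure of [15, 16] and the treatment of diagonal entries in [17]. Thresholds that depend on rank appear in [18]. On the line $p=p_2$ we use an interpolation inequality, as Nemirovski does in regression [19], and prove it by Hedberg's pointwise argument [20].

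## 2 Preliminaries

Throughout, $N$ is a positive integer, $1\le r\le\infty$, $N>1/r$ and $1\le p<\infty$. The sample size $n$ is sufficiently large, and

$$\rho=N+\frac12-\frac1r,\qquad \sigma=\Big(\frac{\ln n}n\Big)^{1/4},\qquad 2^J\le\sqrt{n/\ln n}<2^{J+1}.$$

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the fixed parameters and the wavelet, and $A\sim B$ if $A\lesssim B\lesssim A$. Sequence norms are denoted by $|\cdot|_p$.

### 2.1 Wavelets

Fix a continuous Daubechies wavelet with at least $N$ vanishing moments. Let $\Lambda_j$, $j\ge0$, index the wavelets $\psi_\lambda$ of level $j$ whose supports meet $[0,1]$. The scaling functions are included in $\Lambda_0$. Put $\Gamma_j=\bigcup_{i\le j}\Lambda_i$ and $D_j=|\Gamma_j|\sim2^j$.

For a function $u$, write $u_\lambda=\langle u,\psi_\lambda\rangle$ and $u_S=(u_\lambda)_{\lambda\in S}$. Let $u^*_{j,s}$ be the $s$th largest of the numbers $|u_\lambda|$, $\lambda\in\Lambda_j$. By $\operatorname{span}S$ we mean the span of $\{\psi_\lambda:\lambda\in S\}$.

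It is standard [21] that

$$\Big\|\sum_{\lambda\in\Lambda_j}u_\lambda\psi_\lambda\Big\|_p\lesssim2^{j(1/2-1/p)}|u_{\Lambda_j}|_p. \tag{2.1}$$

Grouping the ranks into blocks $[s,2s)$ gives

$$\Big\|\sum_{\lambda\in\Gamma_J}u_\lambda\psi_\lambda\Big\|_p\lesssim\sum_{j\le J}\sum_sA_{j,s},\qquad A_{j,s}=2^{j(1/2-1/p)}s^{1/p}u^*_{j,s}, \tag{2.2}$$

where $s$ runs over the powers of two not exceeding $|\Lambda_j|$. This sum has $O(\ln^2n)$ terms.

**Definition 2.1** A function $v$ is *tame* if $2^{-J}\sum_I\sup_Iv^2\le C_0$, where $I$ runs over the dyadic subintervals of $[0,1]$ of length $2^{-J}$.

Expanding in scaling functions of level $J+1$ shows that all unit vectors of $\operatorname{span}\Gamma_J$ are tame, for a constant $C_0\ge1$ depending only on the wavelet. The functions $1$ and $\iota(x)=x$ are tame too.

### 2.2 Sobolev balls

Let $\mathcal W$ be the set of probability densities $f\in W_r^N(\mathbb R)$ supported in $[0,1]$ with $\|f^{(N)}\|_r\le L$. Fix $0<g_1<g_2$ and define

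$$\mathcal F=\{(f,g):f\in\mathcal W,\ g\text{ measurable},\ g_1\le g\le g_2\},$$

$$\mathcal F(\gamma)=\{(f,g)\in\mathcal F:\langle\iota,h-f\rangle\ge\gamma\},\qquad \gamma_n=n^{-1/4}\ln n .$$

If $(f,g)\in\mathcal F$ and $g$ is nondecreasing and not almost surely constant under $f$, then $(f,g)\in\mathcal F(\gamma_n)$ for all large $n$.

Taylor's formula gives $\|u\|_\infty\le\|u^{(N)}\|_r$ for $u\in W_r^N(\mathbb R)$ supported in $[0,1]$. Hence $f,h\le B:=Lg_2/g_1$, and $B\ge1$. If such a $u$ has $\|u^{(N)}\|_r\lesssim1$, the vanishing moments give [21]

$$|u_{\Lambda_j}|_r\lesssim2^{-j\rho},\qquad\text{and hence}\qquad u^*_{j,s}\lesssim2^{-j\rho}s^{-1/r}. \tag{2.3}$$

Since $N/2>\beta_1$ and $N'/2>\beta_2$, it follows from (2.1) and (2.3) that

$$\Big\|\sum_{j>J}\sum_{\lambda\in\Lambda_j}u_\lambda\psi_\lambda\Big\|_p\lesssim2^{-J\min\{N,N'\}}\lesssim n^{-\beta}. \tag{2.4}$$

Put $m=(f+h)/2$ and $\delta=(f-h)/2$. Then

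$$f=m+\delta,\qquad q(x,y)=m(x)m(y)-\delta(x)\delta(y). \tag{2.5}$$

Thus $q$ determines its marginal $m$, and it determines $\delta$ up to sign. Neither function need be smooth.

### 2.3 Polynomial time

An estimator is *polynomial-time* if its value at $x$ is the output of a randomized Turing machine that runs in time polynomial in $n$. The machine has access to the binary digits of $x$ and of the observations, and uses the same random bits for every $x$. The following weak form of the planted clique conjecture (compare [17]) is used only in Theorem 4.2.

**Condition (PC)** Let $0<y<1/2$. No randomized polynomial-time test distinguishes, with both error probabilities tending to zero, the random graph $G(V,1/2)$ from the same graph with a clique added on $\lfloor V^y\rfloor$ uniformly chosen vertices.

### 2.4 Auxiliary lemmas

**Lemma 2.1** (Gagliardo–Nirenberg inequality [22]) *Let $u\in W_r^N(\mathbb R)$ have compact support, and let $1/r_1=1/(Nr)+(N-1)/(Np)$. Then $\|u'\|_{r_1}\lesssim\|u^{(N)}\|_r^{1/N}\|u\|_p^{1-1/N}$.*

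**Lemma 2.2** *Let $\nu=\lfloor n/4\rfloor$, and let $(X_i,X_i')$, $i\le\nu$, be i.i.d. with a density on $[0,1]^2$ bounded by $B^2$. Take finitely many pairs $(v_l,w_l)$ of tame functions and numbers $x_l\ge1$, and put*

$$\Delta_l=\frac1\nu\sum_{i\le\nu}v_l(X_i)w_l(X_i')-Ev_l(X_1)w_l(X_1').$$

*There is a constant $C$, depending only on $B$ and $C_0$, such that*

$$P\big(|\Delta_l|>C\sqrt{x_l/n}\text{ for some }l\big)\le4\Big(n^{-2}+\sum_le^{-x_l}\Big).$$

*Proof* Let $\Delta_l^\circ$ be computed from an independent copy of the sample. Its variance is at most $B^2C_0^2/\nu$, so $|\Delta_l^\circ|\le2BC_0/\sqrt\nu$ with probability at least $3/4$. Conditioning on the first sample, we obtain for any numbers $y_l$

$$P\big(\exists l:|\Delta_l|>y_l+2BC_0/\sqrt\nu\big)\le\tfrac43P\big(\exists l:|\Delta_l-\Delta_l^\circ|>y_l\big).$$

The joint law of the differences $\Delta_l-\Delta_l^\circ$ is unchanged if their $i$th summands are multiplied by a random sign, independently for each $i$.

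We have $n4^{-J}\ge\ln n$. By Chernoff's bound, with probability at least $1-n^{-2}$, no dyadic square of side $2^{-J}$ contains more than $6B^2n4^{-J}$ points of the two samples. On this event the squares of the summands add up to at most a constant times

$$n4^{-J}\sum_{I,I'}\sup_Iv_l^2\,\sup_{I'}w_l^2\lesssim n .$$

Hoeffding's inequality for the random signs now bounds the $l$th conditional probability by $2e^{-x_l}$, when $y_l$ is a large multiple of $\sqrt{x_l/n}$. □

## 3 Main results

For $l=1,2$, define

$$\hat Q_l(v,w)=\frac1\nu\sum_{i=(l-1)\nu+1}^{l\nu}v(Y_{2i})\big(w(Y'_{2i-1})-w(Y'_{2i})\big),\qquad \hat m_\lambda=\frac1\nu\sum_{i\le\nu}\psi_\lambda(Y_i).$$

The forms $\hat Q_1$ and $\hat Q_2$ are independent, and (2.5) gives $E\hat Q_l(v,w)=\langle v,\delta\rangle\langle w,\delta\rangle$.

For a nonempty set $S\subset\Gamma_J$ with highest level $j$, put

$$\kappa(S)=2|S|\ln\frac{eD_j}{|S|}+3\ln n,\qquad \tau(S)=\Big(\frac{\kappa(S)}n\Big)^{1/4}.$$

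The set $\Gamma_j$ has at most $(eD_j/s)^s$ subsets of size $s$. We therefore have

$$\sum_Se^{-\kappa(S)}\le n^{-2},\qquad \sigma\le\tau(S)\le1,\qquad\tau(S)\lesssim\sigma|S|^{1/4}. \tag{3.1}$$

Both of our estimators begin with the following step. It depends on a family $\mathcal S$ of such sets and a constant $K\ge1$.

**Preliminary step.** For $S\in\mathcal S$, let $T(S)$ be the maximum of $\hat Q_1(v,v)$ over the unit vectors $v\in\operatorname{span}S$. This is the largest eigenvalue of a symmetric matrix. Call $S$ *significant* if $T(S)\ge4K\tau(S)^2$.

If no set is significant, put $\hat t=\sigma$, $\tilde\delta=0$ and $\hat\xi=+1$. Otherwise take the significant set with the largest $T(S)$, let $\hat v$ be a maximizer for it, and put

$$\hat t=\max\{\sigma^2,\hat Q_2(\hat v,\hat v)\}^{1/2},\qquad \tilde\delta_\lambda=\frac{\hat Q_2(\hat v,\psi_\lambda)}{\hat t}\quad(\lambda\in\Gamma_J),\qquad \hat\xi=-\operatorname{sign}\hat Q_2(\hat v,\iota),$$

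with $\operatorname{sign}0=1$.

**Lemma 3.1** *There are constants $K,K_1\ge1$, depending only on $B$ and the wavelet, with the following property. For every family $\mathcal S$ and every $(f,g)\in\mathcal F$, with probability $1-O(n^{-2})$ we have $\sigma\le\hat t\le K_1$, and there is a sign $\xi$ such that for all $S\in\mathcal S$*

(i) $|(\hat m-m)_S|_2\le K_1\tau(S)^2$;

(ii) $|\delta_S|_2\le K_1\max\{\hat t,\tau(S)\}$;

(iii) $\hat t\,|(\xi\tilde\delta-\delta)_S|_2\le K_1\tau(S)^2$.

*If some set is significant, then $\xi$ is the sign of $\langle\hat v,\delta\rangle$, and $|\langle\hat v,\delta\rangle|\sim\hat t$. Otherwise either sign will do. If $(f,g)\in\mathcal F(\gamma_n)$, one may take $\xi=\hat\xi$.*

*Proof* The unit sphere of $\operatorname{span}S$ has a $1/4$-net with at most $9^{|S|}$ points. The supremum of the absolute value of a linear or quadratic form on the sphere is at most twice its maximum on this net. Each $\hat Q_l$ is the difference of two averages covered by Lemma 2.2. Apply that lemma to the nets with $x_l=4\kappa(S)$, conditioning on the first $2\nu$ pairs in the case of $\hat Q_2$.

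By (3.1), for a suitable $K$ and with probability $1-O(n^{-2})$, statement (i) holds and

$$|\hat Q_1(v,v)-\langle v,\delta\rangle^2|\le K\tau(S)^2,\qquad |\hat Q_2(\hat v,v)-\langle\hat v,\delta\rangle\langle v,\delta\rangle|\le K\tau(S)^2 \tag{3.2}$$

for all $S\in\mathcal S$ and all unit vectors $v\in\operatorname{span}S$. Taking $x_l=2\ln n$, we may also assume the second inequality for $v=\hat v$ and $v=\iota$, with right side $K\sigma^2$.

On this event $\big|T(S)-|\delta_S|_2^2\big|\le K\tau(S)^2$. Thus $|\delta_S|_2^2\le5K\tau(S)^2$ whenever $S$ is not significant. If no set is significant, this proves (ii) and (iii), because $\hat t=\sigma\le\tau(S)$.

Otherwise let $\hat S$ be the selected set, and write $\langle\hat v,\delta\rangle=\xi t$ with $t\ge0$. Then

$$t^2\ge\tfrac34T(\hat S)\ge3K\sigma^2,\qquad |\hat t^2-t^2|\le K\sigma^2\le t^2/3.$$

So $\hat t\sim t\le B$. Every significant $S$ has $|\delta_S|_2^2\le\frac54T(\hat S)\le\frac53t^2$, which proves (ii). Next, $|\hat t-t|\le K\sigma^2/\hat t$. Together with (3.2) and (ii), this gives

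$$\hat t\,|(\xi\tilde\delta-\delta)_S|_2\le K\tau(S)^2+|\hat t-t|\,|\delta_S|_2\lesssim\tau(S)^2+\sigma^2+\sigma\tau(S)\lesssim\tau(S)^2.$$

Finally, on $\mathcal F(\gamma_n)$ we have $\langle\iota,\delta\rangle\le-\gamma_n/2$ and $t\gamma_n/2>K\sigma^2$. Hence $\hat Q_2(\hat v,\iota)$ has the sign $-\xi$. □

The next lemma converts bounds on sets of coefficients into an $L_p$ bound.

**Lemma 3.2** *Let $u\in W_r^N(\mathbb R)$ be supported in $[0,1]$, with $\|u^{(N)}\|_r\lesssim1$. If $|u_S|_2\lesssim\tau(S)$ for all nonempty $S\subset\Gamma_J$, then $\|u\|_p\lesssim\varepsilon_n$.*

*Proof* The levels above $J$ are covered by (2.4). Let $S$ index the $s$ largest coefficients of a level $j\le J$. Then $u^*_{j,s}\lesssim(\ell/(ns))^{1/4}$, where $\ell=\kappa(S)/s$ satisfies $1\le\ell\lesssim\ln n$. Taking a weighted geometric mean of this bound and (2.3), we get for every $\vartheta\in[0,1]$

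$$A_{j,s}\lesssim2^{j(1/2-1/p-\vartheta\rho)}s^{\omega(\vartheta)}\Big(\frac\ell n\Big)^{(1-\vartheta)/4},\qquad \omega(\vartheta)=\frac1p-\frac\vartheta r-\frac{1-\vartheta}4 . \tag{3.3}$$

Put $\vartheta_1=1/(4N+1)$ and $\vartheta_2=(1/2-1/p)/\rho$. Then $1-\vartheta_i=4\beta_i$ for $i=1,2$, and

$$\frac12-\frac1p-\vartheta\rho+\omega(\vartheta)=\frac{1-\vartheta/\vartheta_1}4 . \tag{3.4}$$

(i) *The case $p<p_2$.* Here $\omega(\vartheta_1)=1/p-1/p_2>0$. Put $x=s2^{-j}\lesssim1$ and $y=2^jn^{-\vartheta_1}$. We have

$$\ln n\lesssim\ln(eD_j)+|\ln y|\le s\ln(eD_j/s)+|\ln y|,$$

so $\ell\lesssim1+|\ln x|+|\ln y|$. By (3.3) and (3.4),

$$A_{j,s}\lesssim n^{-\beta_1}\,\ell^{1/4}x^{\omega(\vartheta)}y^{(1-\vartheta/\vartheta_1)/4}.$$

Take $\vartheta$ slightly larger than $\vartheta_1$ when $y>1$, and slightly smaller when $y\le1$. The product of the last two factors is then $\lesssim x^c\min\{y,1/y\}^c$ for some $c>0$. Both $x$ and $y$ range over geometric progressions, so the sum in (2.2) is $O(n^{-\beta_1})$.

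(ii) *The case $p>p_2$.* Here $\vartheta_1<\vartheta_2<1$, so $\omega(\vartheta_2)<0$ by (3.4). With $y=2^j\sigma^{1/\rho}$, inequality (3.3) gives

$$A_{j,s}\lesssim\sigma^{4\beta_2}s^{\omega(\vartheta)}y^{\rho(\vartheta_2-\vartheta)}.$$

Choosing $\vartheta$ on either side of $\vartheta_2$, as before, yields the summable bound $\sigma^{4\beta_2}s^{-c}\min\{y,1/y\}^c$.

(iii) *The case $p=p_2$.* Put $U_j=\sum_{\lambda\in\Lambda_j}u_\lambda\psi_\lambda$ and $H=\max_{1\le j\le J}2^{-j/4}|U_j|$. The $s$th largest coefficient in all of $\Gamma_J$ is $\lesssim\sigma s^{-1/4}$. By (2.1) with exponent $4$,

$$\|H\|_4^4\le\sum_{j\le J}2^{-j}\|U_j\|_4^4\lesssim\sum_{\lambda\in\Gamma_J}u_\lambda^4\lesssim\frac{\ln^2n}n .$$

For $j\ge1$ the wavelets have integral zero, so $|U_j|\lesssim2^{-j}\mathcal Mu'$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Therefore

$$\sum_{j=1}^J|U_j|\lesssim\sum_j\min\{2^{-j}\mathcal Mu',\,2^{j/4}H\}\lesssim(\mathcal Mu')^{1/5}H^{4/5}.$$

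The exponent $r_1$ of Lemma 2.1 exceeds $1$, and $1/r_1+1=5/p$ because $p=p_2$. Also $\|U_0\|_p\lesssim\sigma\lesssim\varepsilon_n$. Hölder's inequality, the maximal theorem and Lemma 2.1 give

$$\|u\|_p\lesssim\varepsilon_n+\|u'\|_{r_1}^{1/5}\|H\|_4^{4/5}\lesssim\varepsilon_n+\|u\|_p^{\frac{N-1}{5N}}\Big(\frac{\ln^2n}n\Big)^{1/5}.$$

Solving for $\|u\|_p$ completes the proof. □

**The minimax estimator.** Let $\mathcal S$ consist of all nonempty subsets of $\Gamma_J$. Fix a sequence in $\mathcal W$ that is dense for the $L_2$ norm. Let $\hat f_\pm$ be its first member $F$ that satisfies, for all $S$,

$$|(F-\hat m)_S|_2\le3K_1\max\{\hat t,\tau(S)\},\qquad \hat t\,|(F-\hat m\mp\tilde\delta)_S|_2\le3K_1^2\tau(S)^2. \tag{3.5}$$

If there is no such member, use the first condition alone. If that also fails, take $0$.

**Theorem 3.3** *Let $N>1/r$ and $1\le p<\infty$. Then*

$$\sup_{\mathcal F}E\min_\pm\|\hat f_\pm-f\|_p\lesssim\varepsilon_n,\qquad \sup_{\mathcal F(\gamma_n)}E\|\hat f_{\hat\xi}-f\|_p\lesssim\varepsilon_n .$$

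*Proof* On the event of Lemma 3.1, the density $f=m+\delta$ satisfies (3.5) for the sign $\xi$, with $2$ in place of $3$. Hence some member of the sequence satisfies (3.5). The difference $u=\hat f_\xi-f$ has $\|u^{(N)}\|_r\le2L$ and

$$|u_S|_2\lesssim\min\Big\{\max\{\hat t,\tau(S)\},\ \frac{\tau(S)^2}{\hat t}\Big\}\le\tau(S).$$

Lemma 3.2 applies. Outside the event the loss is bounded and contributes $O(n^{-2})$. □

**The hard thresholding estimator.** Now let $\mathcal S$ consist only of the singletons in $\Gamma_J$ and the levels $\Lambda_0,\dots,\Lambda_J$. With constants $K_2,K_3$ chosen in the proof below, put

$$\hat\delta_\lambda=\tilde\delta_\lambda\, I\{|\tilde\delta_\lambda|>K_2\sigma^2/\hat t\},\qquad z^\pm_\lambda=\hat m_\lambda\pm\hat\delta_\lambda .$$

In each level $j\le J$, rank the $z_\lambda^\pm$ by decreasing absolute value. Keep the coefficient of rank $s$ if its absolute value exceeds

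$$\theta_{j,s}=K_3\sigma\min\{1,2^{j/4}s^{-1/2}\},$$

and set it to zero otherwise. Let $\check f_\pm$ be the resulting wavelet sum, restricted to $[0,1]$ and truncated to take values in $[0,B]$.

This estimator depends only on $B$ and the wavelet. It therefore adapts to $r$, to $p$, and to every $N$ up to the number of vanishing moments. It requires $J+1$ eigenvalue computations and sorting. Rounding errors of a small polynomial size in $n$ are absorbed by the constants in the proofs, so it can be implemented in polynomial time.

**Theorem 3.4** *Let $N>1/r$ and $1\le p<\infty$. Then*

$$\sup_{\mathcal F}E\min_\pm\|\check f_\pm-f\|_p+\sup_{\mathcal F(\gamma_n)}E\|\check f_{\hat\xi}-f\|_p\lesssim(\ln n)^2\Big(\frac{\ln n}n\Big)^{\beta_c}.$$

*Proof* It suffices to bound the error before truncation, for the sign $\xi$, on the event of Lemma 3.1.

(i) *The first thresholding.* By Lemma 3.1(iii), we can choose $K_2$ so that $|\xi\tilde\delta_\lambda-\delta_\lambda|\le K_2\sigma^2/(2\hat t)$. Considering kept and discarded coefficients separately, we get

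$$|\xi\hat\delta_\lambda-\delta_\lambda|\le\min\{|\delta_\lambda|,\,2K_2\sigma^2/\hat t\}\lesssim\sigma .$$

Since $\tau(\Lambda_j)\lesssim\sigma2^{j/4}$, Lemma 3.1(ii) then gives

$$|(\xi\hat\delta-\delta)_{\Lambda_j}|_2\lesssim\min\Big\{\max\{\hat t,\sigma2^{j/4}\},\ \frac{\sigma^22^{j/2}}{\hat t}\Big\}\le\sigma2^{j/4}.$$

The same two bounds hold for $\hat m-m$. Write $z=z^\xi$ and $s'=\lceil s/2\rceil$. We can therefore choose $K_3$ so that $(z-f)^*_{j,s'}\le\theta_{j,s}/2$.

(ii) *The second thresholding.* Any two sequences satisfy $(v+w)^*_{j,s}\le v^*_{j,s'}+w^*_{j,s'}$. If the coefficient of rank $s$ is kept, it follows that $z^*_{j,s}\le f^*_{j,s'}+z^*_{j,s}/2$. Hence $z^*_{j,s}\lesssim2^{-j\rho}s^{-1/r}$ by (2.3). If it is discarded, then $z^*_{j,s}\le\theta_{j,s}$. Both bounds are nonincreasing in $s$.

Let $\check z$ be the thresholded sequence, and put $u=\check z-f=(\check z-z)+(z-f)$. Applying the inequality for $(v+w)^*$ to both expressions for $u$, we obtain

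$$u^*_{j,s}\lesssim\min\{2^{-j\rho}s^{-1/r},\theta_{j,s}\}.$$

(iii) *The rate.* Write $s\sim2^{jy}$ with $y\in[0,1]$. Then $A_{j,s}\lesssim\min\{2^{-ja},\sigma2^{jb}\}$, where

$$a=N+(1-y)\Big(\frac1p-\frac1r\Big)>0,\qquad b=\frac12-\frac{1-y}p-\Big(\frac y2-\frac14\Big)_+ .$$

If $b\le0$, the minimum is at most $\sigma\le\sigma^{4\beta_c}$. If $b>0$, it is at most $\sigma^{a/(a+b)}$.

On each of $[0,1/2]$ and $[1/2,1]$, the function $a/(a+b)$ is a ratio of affine functions with positive denominator, so it is monotone. Its values at $y=0,\frac12,1$ are $4\beta_2,4\beta_3,4\beta_1$. Thus $A_{j,s}\lesssim\sigma^{4\beta_c}$, and (2.2) and (2.4) finish the proof. □

**Remark** The slower rates are caused by weak biases. On $\mathcal F(\gamma)$ with $\gamma>0$ fixed, the direction $\iota$ can replace $\hat v$. By Bernstein's inequality, with probability $1-O(n^{-2})$,

$$\hat m_\lambda-\hat Q_2(\iota,\psi_\lambda)\big/\hat Q_2(\iota,\iota)^{1/2}=f_\lambda+O(\sigma^2)$$

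on all levels with $2^j\le n/\ln n$. Hard thresholding at a suitable multiple of $\sigma^2$ gives errors $\lesssim\min\{|f_\lambda|,\sigma^2\}$. Step (iii), with $\sigma^2$ in place of $\sigma$ and $b=\frac12-\frac{1-y}p$, then gives the risk $O((\ln n)^2(\ln n/n)^\alpha)$. This is the exponent obtained in [6] for known $g$.

## 4 Optimality

Fix three piecewise polynomial functions in $C^N(\mathbb R)$ with rational knots and coefficients:

- a density $m_0$, supported in $[0,1]$ and equal to $1$ on $[\frac14,\frac34]$;
- a function $\eta\not\equiv0$, supported in $[0,1]$, with $|\eta|\le1$ and $\int\eta=\int x\eta=0$;
- a function $\zeta$, supported in $[\frac12,\frac34]$, with $\int\zeta=0$ and $\int x\zeta=-1$.

In this section we assume $L\ge L_0:=2\|m_0^{(N)}\|_\infty$, a constant depending only on $N$.

Call $\delta\in C^N(\mathbb R)$ *admissible* if it is supported in $[\frac14,\frac34]$, $\int\delta=0$ and $\|\delta^{(N)}\|_r\le c_0$. For a small enough constant $c_0$, the pair

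$$f=m_0+\delta,\qquad g=\sqrt{g_1g_2}\,\frac{1-\delta}{1+\delta}$$

then belongs to $\mathcal F$ and has $h=m_0-\delta$. Denote its pair density by $q_\delta$ and the law of the sample by $P_\delta$. By (2.5), $P_\delta=P_{-\delta}$. The pair belongs to $\mathcal F(\gamma_n)$ if $\int x\delta\le-\gamma_n/2$.

### 4.1 Arbitrary estimators

**Theorem 4.1** *Let $N>1/r$, $1\le p<\infty$, $g_1<g_2$ and $L\ge L_0$. For all estimators $F_+,F_-$ and $F$,*

$$\sup_{\mathcal F}E\min_\pm\|F_\pm-f\|_p\gtrsim\varepsilon_n,\qquad \sup_{\mathcal F(\gamma_n)}E\|F-f\|_p\gtrsim\frac{\varepsilon_n}{\ln^2n}.$$

*Proof* We first construct a random admissible $\delta$, supported in $[\frac14,\frac12]$ and with $\int x\delta=0$, such that $d=\|\delta\|_p$ is not random and

$$d\gtrsim\varepsilon_n,\qquad Ee^{nZ^2}\le2. \tag{4.1}$$

Here $Z=\langle\delta,\delta^\circ\rangle$, and $\delta^\circ$ is an independent copy of $\delta$.

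Divide $[\frac14,\frac12]$ into $s$ equal blocks. In block $b$, fix $M$ nonoverlapping intervals of length $\ell_b$, and choose one of them, $[x_b,x_b+\ell_b]$, uniformly and independently of the other blocks. With independent random signs $\xi_b$ and a small constant $c$, put

$$\delta(x)=c\sum_{b=1}^s\xi_ba_b\,\eta\Big(\frac{x-x_b}{\ell_b}\Big).$$

Then

$$\|\delta^{(N)}\|_r\sim c\big|(a_b\ell_b^{1/r-N})_b\big|_r,\qquad d\sim c\big|(a_b\ell_b^{1/p})_b\big|_p,\qquad Z=c^2\|\eta\|_2^2\sum_ba_b^2\ell_bZ_b .$$

The $Z_b\in\{0,\pm1\}$ are independent and symmetric, with $P(Z_b\ne0)=1/M$.

For $p<p_2$, take $s=\lceil n^{1/(4N+1)}\rceil$, $M=1$, $\ell_b=1/(4s)$ and $a_b=s^{-N}$. Then $\delta$ is admissible and $d\sim cn^{-\beta_1}$. The variable $\sqrt nZ$ is sub-Gaussian with variance factor at most $c^4ns^{-4N-1}\le c^4$. This gives (4.1).

For $p\ge p_2$, put $\upsilon=1/(32\rho)<1/16$ and $M=\lceil n^{2\upsilon}\rceil$. Take $s=1$ if $p>p_2$, and $s=\lfloor n^\upsilon\rfloor$ if $p=p_2$. Define $a_b$ and $\ell_b$ by

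$$a_b\ell_b^{1/2}=\sigma b^{-1/4},\qquad a_b\ell_b^{1/r-N}=(b\ln(es))^{-1/r}.$$

Then $\ell_b^\rho\le\sigma s\ln(es)\le n^{-1/8}$. So $\ell_b\le n^{-4\upsilon}$, and the intervals fit into the blocks. The function $\delta$ is admissible because $\sum_{b\le s}1/b\le\ln(es)$.

If exactly $i$ of the $Z_b$ are nonzero, then $|Z|\le c^2\sigma^2\sum_{b\le i}b^{-1/2}\le2c^2\sigma^2\sqrt i$. When $4c^4<\upsilon$, it follows that

$$Ee^{nZ^2}\le\big(1+n^{4c^4}/M\big)^s\to1 .$$

With $\vartheta_2$ as in the proof of Lemma 3.2,

$$a_b\ell_b^{1/p}=(\sigma b^{-1/4})^{1-\vartheta_2}(b\ln(es))^{-\vartheta_2/r}.$$

For $p>p_2$ this gives $d\sim c\sigma^{4\beta_2}=c\varepsilon_n$. For $p=p_2$ we have $(1-\vartheta_2)/4=\beta_1$ and $\beta_1+\vartheta_2/r=1/p$. Therefore $d\sim c\sigma^{4\beta_1}(\ln n)^{\beta_1}=c\varepsilon_n$. This proves (4.1).

Next let $\gamma\in\{0,\gamma_n\}$. We have

$$q_{\gamma\zeta+\delta}-q_{\gamma\zeta}=-\gamma\,\zeta\otimes\delta-\gamma\,\delta\otimes\zeta-\delta\otimes\delta .$$

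The three terms live on disjoint sets, on which $q_{\gamma\zeta}=1$. Hence

$$1+\chi^2\big(E_\delta P_{\gamma\zeta+\delta},P_{\gamma\zeta}\big)=E\big(1+2\gamma^2\|\zeta\|_2^2Z+Z^2\big)^n. \tag{4.2}$$

For $\gamma=0$, (4.1) and (4.2) give $\chi^2\le1$. The two error probabilities of any test between $P_0$ and $E_\delta P_\delta$ therefore sum to at least $1/2$.

Let $R$ be the maximal risk of $(F_+,F_-)$. Reject $P_0$ when both candidates are more than $d/2$ from $m_0$. Under $P_0$ this has probability at most $2R/d$. Under $P_\delta=P_{-\delta}$, with probability at least $1-6R/d$, one candidate is within $d/3$ of $m_0+\delta$ and one is within $d/3$ of $m_0-\delta$. These must be different candidates, so the test rejects. Thus $8R/d\ge1/2$, which is the first assertion.

For the second, take $\gamma=\gamma_n$ and replace $\delta$ by $\delta/\ln^2n$. All hypotheses then lie in $\mathcal F(\gamma_n)$. In terms of the original $Z$, the right side of (4.2) is at most

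$$E\exp\Big(\frac{2\|\zeta\|_2^2\sqrt n|Z|}{\ln^2n}+\frac{nZ^2}{\ln^8n}\Big)\le E\exp\big(o(1)(1+nZ^2)\big)\to1,$$

by (4.1) and Jensen's inequality. The test that rejects when $\|F-m_0-\gamma_n\zeta\|_p>d/(2\ln^2n)$ now gives the bound. □

### 4.2 Polynomial-time estimators

**Theorem 4.2** *Assume the conditions of Theorem 4.1 and Condition (PC), and let $\beta'>\beta_c$. No polynomial-time two-candidate estimator has maximal risk $O(n^{-\beta'})$ over $\mathcal F$. No polynomial-time ordinary estimator has maximal risk $O(n^{-\beta'})$ over $\mathcal F(\gamma_n)$.*

*Proof* By Theorem 4.1 we may assume $\beta_c=\beta_3$. Suppose that such an estimator exists. Put $\gamma=0$ in the first case and $\gamma=\gamma_n$ in the second. We build a test that contradicts (PC).

(i) *Parameters.* Choose rational numbers $y<\frac12$, $z>N-(1-y)/r$ and $\epsilon>0$ so close to $\frac12$, $N-\frac1{2r}$ and $0$ that

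$$z+\frac{1-y}p<\beta'(4z+2-\epsilon),\qquad 4z+2-\epsilon>3.$$

This is possible because $\beta'>\beta_3$. Given a graph on $V$ vertices, put

$$s=\lfloor V^y\rfloor,\qquad D=8V,\qquad a=V^{-z},\qquad n=\lfloor V^{4z+2-\epsilon}\rfloor .$$

Divide $[\frac14,\frac12]$ into equal intervals $I_1,\dots,I_D$, and let $\eta_i$ be $\eta$ carried to $I_i$ by an affine change of variable. For $S\subset\{1,\dots,D\}$ with $|S|=s$, put $\delta^S=a\sum_{i\in S}\eta_i$. The $L_r$ norm of its $N$th derivative tends to zero, so $\gamma\zeta\pm\delta^S$ is admissible. Moreover,

$$n^{-\beta'}=o\big(a(s/V)^{1/p}\big),\qquad \|\delta^S\|_p\sim a(s/V)^{1/p},\qquad na^4/V^2\le V^{-\epsilon}. \tag{4.3}$$

(ii) *From the graph to an array of bits.* We construct bits $b_{il}$ for $0\le i\le l\le D$, $l\ge1$. Draw all $b_{0l}$ and $b_{ll}$ as independent fair bits, and put $U=\{l:b_{0l}=b_{ll}=1\}$. With probability tending to one, $|U|\ge V$. In that case map the vertices into $U$ by a uniformly random injection, and copy the edge indicators into the corresponding $b_{il}$. All remaining bits are independent and fair.

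Without a planted clique, all bits are independent and fair. With a planted clique, we compare the array with an ideal one. In the ideal array, $S$ is a uniform set of size $s$, the bits with $i,l\in S\cup\{0\}$ equal $1$, and the others are independent and fair.

Given any value of $|U|$ that is at least $V$, the two arrays have the same law. The laws of $|U|$ are $\mathrm{Bin}(D,\frac14)$ and $s+\mathrm{Bin}(D-s,\frac14)$. Both are mixtures of shifts, by at most $s$, of the unimodal law $\mathrm{Bin}(D-s,\frac14)$, whose largest atom is $O(D^{-1/2})$. Their total variation distance is therefore $O(s/\sqrt D)=o(1)$.

(iii) *From the bits to a sample.* Fix a rational $C_\zeta\ge\|\zeta\|_\infty$, and put

$$I_0=[\tfrac12,\tfrac34],\qquad G=\frac\zeta{C_\zeta}+\sum_{i=1}^D\eta_i,\qquad R_{il}=(I_i\times I_l)\cup(I_l\times I_i).$$

On each $R_{il}$ we have $q_{\gamma\zeta}=1$ and

$$q_{\gamma\zeta+\delta^S}=1-\theta_{il}\,I\{i,l\in S\cup\{0\}\}\,G\otimes G,$$

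where $\theta_{il}=a^2$ for $i\ge1$ and $\theta_{0l}=C_\zeta\gamma a$. The two densities give each $R_{il}$ the same probability, and they agree outside these sets.

Draw $n$ pairs from $q_{\gamma\zeta}$, and let $\nu_{il}$ be the number that fall in $R_{il}$. By Chernoff's bound, with probability tending to one, $\nu_{il}\le n/V^2$ for all $i\ge1$ and $\nu_{0l}\le n/V$ for all $l$. By (4.3), this gives $\nu_{il}\theta_{il}^2\le V^{-\epsilon}$ for $i\ge1$, and

$$\nu_{0l}\theta_{0l}^2\lesssim(na^4/V^2)^{1/2}\ln^2n\le V^{-\epsilon/2}\ln^2n.$$

So all these products are at most $V^{-\epsilon/3}$.

We now resample the points in each $R_{il}$, independently for different regions. Let $Q$ be the uniform law on $R_{il}^{\nu_{il}}$. Let $P$ have density $\mathcal L=\prod_u(1-\theta_{il}G(x_u)G(x_u'))$ with respect to $Q$. Draw repeatedly from $Q$ until a draw is accepted. The acceptance probability is $\frac12\min\{\mathcal L,2\}$ if $b_{il}=1$, and $1-\frac12\min\{\mathcal L,2\}$ if $b_{il}=0$.

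With $\Delta=E_Q(\mathcal L-2)_+$, the two output densities with respect to $Q$ are

$$\frac{\min\{\mathcal L,2\}}{1-\Delta}\qquad\text{and}\qquad\frac{2-\min\{\mathcal L,2\}}{1+\Delta}.$$

In total variation, the first is within $\Delta$ of $P$, and their average is within $\Delta$ of $Q$. To bound $\Delta$, note that $\ln\mathcal L\le-\theta_{il}\sum_uG(x_u)G(x_u')$. Under $P$ the terms on the right are independent, have absolute value at most $\theta_{il}$, and have mean at most $\theta_{il}^2$. Hoeffding's inequality gives

$$\Delta\le P(\mathcal L>2)\le\exp(-cV^{\epsilon/3}).$$

There are $O(V^2)$ regions. Hence the resulting sample is within $o(1)$ in total variation of $P_{\gamma\zeta}$ if no clique was planted, and of $E_SP_{\gamma\zeta+\delta^S}$ if one was.

All draws, including those from $q_{\gamma\zeta}$, can be made by rejection from uniform variables whose digits are generated on demand. Acceptance rates are bounded below. Stopping each loop after $V$ trials, and computing acceptance probabilities to within $2^{-V}$, changes the law by $o(1)$. So the construction takes polynomial time.

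(iv) *The test.* Fix a rational $c_1>0$ such that $|\eta|\ge2c_1$ on a set of measure at least $2c_1$. Put $f_0=m_0+\gamma\zeta$ and $\pi_0=c_1s/(4D)$. For a function $F$, let $\pi(F)$ be the measure of $\{x\in[0,1]:|F(x)-f_0(x)|>c_1a\}$.

Run the estimator on the constructed sample. By (4.3) and Markov's inequality, the following hold with probability tending to one.

- Without a planted clique, some output $F$ is within $o(a\pi_0^{1/p})$ of $f_0$ in $L_p$. Then $\pi(F)=o(\pi_0)$.
- With a planted clique, every output $F$ is within $o(a\pi_0^{1/p})$ of $f_0+\delta^S$ or of $f_0-\delta^S$. For two candidates this follows from $P_{\delta^S}=P_{-\delta^S}$, as in Theorem 4.1. Since $|\delta^S|\ge2c_1a$ on a set of measure at least $2\pi_0$, we get $\pi(F)\ge(2-o(1))\pi_0$.

Evaluating $F$ at $V^3$ uniform points estimates $\pi(F)$ with error $O_P(V^{-3/2})=o_P(\pi_0)$. Declare a planted clique when this estimate exceeds $\pi_0$ for every output. The test runs in polynomial time and both its error probabilities tend to zero, contrary to (PC). □

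### 4.3 Larger groups

Fix $k\ge3$, and suppose that we observe $n$ independent groups $(Y_{i1},\dots,Y_{ik})$ with density

$$q_k(x_1,\dots,x_k)=\frac{g(x_1)+\dots+g(x_k)}{k\mu}\prod_{l=1}^kf(x_l).$$

**Theorem 4.3** *Under the conditions of Theorem 4.1, the minimax risk of ordinary estimators satisfies*

$$\inf_F\sup_{\mathcal F}E\|F-f\|_p\sim n^{-\min\{1,4\beta_2\}/6}.$$

*Proof* Redefine $\delta=(f-h)/k$ and $m=f-\delta$. Substituting $f=m+\delta$ and $h=m-(k-1)\delta$ gives

$$q_k=\sum_{A\subset\{1,\dots,k\}}(1-|A|)\prod_{l\in A}\delta(x_l)\prod_{l\notin A}m(x_l). \tag{4.4}$$

(i) *Upper bound.* The first two coordinates satisfy (2.5). Compute $\hat f_\pm$ from these coordinates of half of the groups. The proofs of Lemma 3.1 and Theorem 3.3 apply unchanged, so on the event of that lemma $\|\hat f_\xi-f\|_p\lesssim\varepsilon_n$. If no set is significant, the two candidates coincide.

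Otherwise we estimate $\xi$ from the other half. For four independent groups, numbered $0,1,2,3$, consider

$$\prod_{l=1}^3\big(\hat v(Y_{0l})-\hat v(Y_{l1})\big).$$

By (4.4) its conditional mean is $-2\langle\hat v,\delta\rangle^3$. Its second moment is bounded, because the six variables have a bounded joint density. Average over disjoint quadruples, and take the opposite of the sign of the average. By Chebyshev's inequality this equals $\xi$ except with conditional probability $O(1/(n\hat t^6))$. We select the candidate with this sign.

It remains to bound the error $u=\hat f_{-\xi}-f$ of the wrong candidate. The first condition in (3.5) gives $|u_S|_2\lesssim\max\{\hat t,\sigma|S|^{1/4}\}$. Let $S_0$ index the $\min\{D_J,\lceil(\hat t/\sigma)^4\rceil\}$ largest coefficients in $\Gamma_J$. Then $|u_{S_0}|_2\lesssim\hat t$, and the $s$th largest of the remaining coefficients is $\lesssim\sigma s^{-1/4}$.

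For the remaining coefficients use (3.3) with $\ell=\ln n$, taking $\vartheta=\vartheta_1$ if $p\le p_2$ and $\vartheta=\vartheta_2$ otherwise. Together with the levels above $J$, they contribute $O(\sigma^{4\beta}\ln^2n)$ to $\|u\|_p$.

If $p\le2$, then $4\beta_2\ge1$, and the coefficients in $S_0$ contribute $O(\hat t)$. If $p>2$, then $4\beta_2<1$, and we repeat case (ii) of Lemma 3.2 with $\hat ts^{-1/2}$ in place of $\sigma s^{-1/4}$. The exponent of $s$ at $\vartheta_2$ is now $-N\vartheta_2<0$, so the contribution is $O(\hat t^{4\beta_2})$. The risk is therefore

$$\lesssim\sigma^{4\beta}\ln^2n+\sup_{t>0}t^{\min\{1,4\beta_2\}}\min\Big\{1,\frac1{nt^6}\Big\}\lesssim n^{-\min\{1,4\beta_2\}/6},$$

where we used $\beta_1\ge1/5$.

(ii) *Lower bound.* Take $m=m_0$ and a single bump $\delta(x)=ca\,\eta((x-\frac14)/\ell)$. For $p\le2$, let $\ell=1/4$ and $a=n^{-1/6}$. For $p>2$, let $\ell=n^{-1/(6\rho)}$ and $a=\ell^{N-1/r}$. Then $\|\delta\|_2\le cn^{-1/6}$, and $\|\delta\|_p$ has the asserted order.

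For small $c$, the two hypotheses

$$f=m_0\pm\delta,\qquad g=\sqrt{g_1g_2}\,\frac{1\mp(k-1)\delta}{1\pm\delta}$$

lie in $\mathcal F$. Their group densities are at least a constant times $m_0^{\otimes k}$. By (4.4) they differ only in terms with $|A|\ge3$, so their $\chi^2$ divergence is $\lesssim\|\delta\|_2^6\le c^6/n$. The two-point testing argument gives the result. □

For pairs, under the conditions of Theorem 4.1, the results combine as follows.

(i) When $p\le p_1$, the minimax rate is $n^{-N/(4N+1)}$, and hard thresholding attains it up to logarithms.

(ii) When $p_1<p<r(2N+1)$, hard thresholding attains the exponent $\beta_3<\beta$. Under (PC) no polynomial-time estimator attains a larger exponent, so every such estimator misses the minimax rate by a power of $n$.

(iii) When $p\ge r(2N+1)$, the minimax exponent is half the exponent for known $g$, and hard thresholding again attains the minimax rate up to logarithms.
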